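\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\begin{center}
{\bf\Large Minimax Rates and a Conditional Computational Gap for Variable Testing in Non-sparse Gaussian Multi-index Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
\noindent{\bf Abstract}
We test whether a predictor belongs to the Markov blanket of a response when the regression is neither sparse nor of known form. The $p$ predictors are Gaussian, and their unknown, well-conditioned precision matrix has at most $s$ off-diagonal nonzero entries per row. For every fixed link of a multi-index model, we determine the minimax separation rate when $s\log p\le n$ and $p\ge\max(n,s)^{2+\gamma}$ for some $\gamma>0$. The rate is
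\[
n^{-1/(2k)}+(s\log p/n)^{(k+1)/(2k)},
\]
where $k$ is the number of inverse moments needed to cover the index space. If no finite number suffices, no test has nontrivial worst-case power. A single test attains the rate for all links with finite $k$. It uses $s$ and an eigenvalue bound, and it keeps its level in finite samples for an arbitrary law of the response. When $k=1$, which is the coverage condition of sliced inverse regression, the rate is attainable in polynomial time. For every link with $2\le k<\infty$ and $p$ polynomial in $n$, a non-uniform partite planted clique conjecture implies that the best polynomial-time rate is $n^{-1/(2k)}+(s\log p/n)^{1/2}$, up to arbitrarily small powers of $n$. We also obtain the optimal rates with unlabeled data and under false discovery rate control.
\end{quotation}

\section{Introduction}

In a gene expression study, a trait may depend weakly on thousands of genes through an unknown nonlinear function, while each gene interacts directly with only a few others. A basic task is to decide whether a given predictor belongs to the Markov blanket of the response, that is, to test
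\begin{equation}\label{H0}
H_0:\ Y\indep X_i\mid X_{-i}.
\end{equation}
Some assumption is unavoidable (Shah and Peters, 2020). Model-X methods take the law of $X$ as known (Cand\`es et al., 2018). Ye, Rakshe and Liang (2024) proposed to assume instead that $X$ is Gaussian with an unknown precision matrix whose rows are $s$-sparse, and to put no sparsity on the regression. Their sufficient dimension association (SDA) correlates slices of $Y$ with the residual of $X_i$ given $X_{-i}$. Like the tests of Zhao and Xing (2022), it needs the coverage condition of sliced inverse regression (SIR; Li, 1991), which fails for links as simple as a square or a product. Their analysis also asks for $s\log p=o(\sqrt n)$. This leaves open which effects can be detected for a general link, and how sparse the precision matrix has to be.

The closest optimality theory concerns linear models. Building on Ren et al.\ (2015) and Cai and Guo (2017), Bradic, Fan and Zhu (2022) showed that one coefficient of a non-sparse linear model with bounded coefficient norm has separation rate $n^{-1/2}+s\log p/n$. Chen and Zhang (2023) studied non-sparse linear models with unlabeled data, and Xie and Huang (2026) found computational barriers for general linear functionals of a sparse regression. For nonlinear links, Damian et al.\ (2024) showed that a generative exponent governs the difficulty of learning a single index under a known design. To our knowledge, no minimax rate for (\ref{H0}) has been published for non-sparse nonlinear models with an unknown design.

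This article gives the rate for every fixed link with any fixed number of indices. Its order depends on the link through one integer $k$, which we call the coverage order. Suppose that the eigenvalues of the covariance are bounded above and below, that $s\log p\le n$, and that $p\ge n^{2+\gamma}$. The separation rates are then as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Coverage order & All tests & Polynomial-time tests\\ \hline
$k=1$ & $n^{-1/2}+s\log p/n$ & the same\\
$2\le k<\infty$ & $n^{-1/(2k)}+(s\log p/n)^{(k+1)/(2k)}$ & $n^{-1/(2k)}+(s\log p/n)^{1/2}$\\
$k=\infty$ & no worst-case power & no worst-case power\\ \hline
\end{tabular}
\end{center}
The polynomial-time lower bound in the second row holds for $p$ polynomial in $n$, up to arbitrarily small powers of $n$, under the planted clique hypothesis (C4) below. All other bounds are unconditional and sharp up to constants. The upper bounds do not need $p\ge n^{2+\gamma}$.

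Two conclusions follow in this regime. First, the square-root sparsity barrier is specific to $k=1$. In general, the rate for a known design remains attainable exactly when $s\log p\lesssim n^{k/(k+1)}$. Second, among links of finite order and under (C4), a statistical--computational gap occurs if and only if the coverage condition of SIR fails.

The main tool for the upper bound is a new estimator of the nodewise regression. A Lasso residual has error $\Delta=(s\log p/n)^{1/2}$, and it biases an association measure of order $j$ by up to $\Delta^j$. We lower this to $\Delta^{j+1}$, plus a term of at most parametric size, for an arbitrary response. For $j=1$, such a gain comes from covariate balancing (Javanmard and Montanari, 2014; Athey et al., 2018), and our construction is closest to that of Wang and Shah (2020). For $j\ge2$, the functional that must be balanced depends on the unknown error of the estimator. We balance all candidate functionals at once. Bessel's inequality shows that this costs only a constant factor in variance. The mechanism differs from the higher-order orthogonality of Mackey et al.\ (2018), which needs non-Gaussian residuals.

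The statistical lower bounds use a sparse prior on the null, as in Bradic et al.\ (2022), and Hermite expansions, as in Damian et al.\ (2024). They also use the principle that a very dense signal acts like noise (see Ingster et al., 2010). The computational bound follows the program of Berthet and Rigollet (2013). It combines the Gaussianization of Ma and Wu (2015) with the Bernoulli rotations of Brennan and Bresler (2020). We draw the rotation matrices from a conditional law determined by the link, which lets one reduction handle all links with $k\ge2$.

Section 2 defines the coverage order and the higher-order association. Section 3 constructs the test and establishes its optimality for single and multiple testing. Section 4 treats polynomial-time tests, and Section 5 discusses limitations. The Appendix contains the proofs of the theorems.

\section{Higher-order Sufficient Dimension Association}

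\subsection{Assumptions and notations}

We observe $N\ge n$ independent copies of $X\in\R^p$, $p\ge2$. The first $n$ come with a real response $Y$, so the usual supervised setting is $N=n$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The constant $M\ge2$ is fixed, and $M$ and the integer $s\ge1$ are known.
\begin{description}
\item[(C1)] Design: $X\sim N(0,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[1/M,M]$, and each row of $\Sigma^{-1}$ has at most $s$ nonzero off-diagonal entries.
\item[(C2)] Index model: $Y=f(T,\epsilon)$, where $T=B^\top X\sim N(0,I_d)$ and $\epsilon$ is independent of $X$. The $p\times d$ matrix $B$ is otherwise unrestricted.
\end{description}
By the \emph{link} $f$ we mean the measurable function together with $d$ and the law of $\epsilon$. It does not change with $n$. Our tests need (C2) only for their power.

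Under (C1),
\[
X_i=\zeta^\top X_{-i}+Z_i,\qquad Z_i\sim N(0,\sigma_i^2),\qquad Z_i\indep X_{-i},
\]
where $\zeta$ is $s$-sparse and $\sigma_i^2\in[1/M,M]$. Write $Z_i=z^\top X$. A vector indexed by the coordinates other than $i$ is identified with its extension by zero. The \emph{effect size} of predictor $i$ is the multiple correlation between its residual and the indices,
\begin{equation}\label{rho}
\rho_i=\|\Cov(T,Z_i)\|/\sigma_i\in[0,1].
\end{equation}
Under (C2), it equals $\sigma_i$ times the norm of row $i$ of $B$, so $\rho_i=0$ implies $H_0$. Finally, let
\[
\Delta_m=\min\Big\{1,\sqrt{\frac{s\log p}{m}}\Big\},\qquad
r_k(t)=\Big(\frac tn\Big)^{1/(2k)}+\Delta_N\Delta_n^{1/k}.
\]

\subsection{Coverage order}

Let $H_j$ be the monic Hermite polynomial of degree $j$. The \emph{coverage order} $k=k(f)$ is the least integer with the following property: for every unit vector $w\in\R^d$ there is $1\le j\le k$ such that $\E\{H_j(w^\top T)\mid Y\}$ is not almost surely zero. We set $k=\infty$ if there is no such integer.

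Thus $k=1$ means that the covariance of $\E(T\mid Y)$ is nonsingular, which is the coverage condition of SIR. The inequality $k\le2$ is the exhaustiveness condition of directional regression (Li and Wang, 2007). For $d=1$, $k$ is the generative exponent of Damian et al.\ (2024), who show that every finite value occurs. With standard normal noise, the links $T_1^2+\epsilon$ and $T_1T_2+\epsilon$ have $k=2$. So does $3T_1/\{0.5+(1.5T_2)^2\}+\epsilon$, which is Model 3 of Ye et al.\ (2024) with orthonormal indices. The link $\mathrm{sign}(T_1T_2)$ has $k=\infty$, because it is independent of $T_1$.

\subsection{Measure of higher-order association}

For an integer $L\ge1$, called the \emph{resolution}, let the slices $J_h$ be the dyadic intervals of length $2^{-L}$ in $[-L,L)$ together with the two remaining half-lines. Let $X'$ be an independent copy of $X$, and let $\iota=\sqrt{-1}$. For $v\in\R^p$ and $1\le j\le L$, define
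\begin{equation}\label{nu}
\nu_{hj}(v)=\E\big[I(Y\in J_h)\{v^\top(X+\iota X')\}^j\big].
\end{equation}
Recall that $H_j(x)=\E(x+\iota G)^j$ for $G\sim N(0,1)$. Hence $\nu_{hj}(v)$ is real and equals $\sigma^j\E\{I(Y\in J_h)H_j(v^\top X/\sigma)\}$, where $\sigma^2=v^\top\Sigma v$. The quantity $\nu_{h1}(z)$ is the original SDA. The form (\ref{nu}) can be estimated without bias from pairs of observations, with no knowledge of $\Sigma$.

\begin{proposition}\label{prop}
Assume (C1).

(a) Under $H_0$, $\nu_{hj}(z+\delta)=\nu_{hj}(\delta)$ for every $\delta$ with $\delta_i=0$.

(b) If $k=k(f)<\infty$, there are $L\ge k$ and $\lambda>0$, depending only on $f$, such that under (C2) and at resolution $L$,
\[
\max_h\max_{j\le k}|\nu_{hj}(v)|^{1/j}\ge\lambda\|B^\top\Sigma v\|\quad\text{for all }v\in\R^p.
\]

(c) If $k(f)=\infty$, then $w^\top T\indep Y$ for some unit vector $w$.
\end{proposition}

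\begin{proof}
If $V,V'$ are independent centered normal variables with equal variances, rotation invariance gives $\E(V+\iota V')^l=0$ for $l\ge1$. Under $H_0$, $Z_i$ is independent of $(Y,X_{-i})$. The binomial theorem now gives (a).

Under (C2), write $v^\top X=w^\top T+V$, where $w=B^\top\Sigma v$ and $V$ is independent of $(T,\epsilon)$. The same argument gives, for $w\neq0$,
\[
\nu_{hj}(v)=\|w\|^j\,\E\{I(Y\in J_h)H_j(w^\top T/\|w\|)\}.
\]
Consider the unit vectors $w$ for which these expectations vanish for all $j\le k$ and all slices at resolution $L$. They form compact sets that decrease in $L$. The intersection is empty, because the slices generate the Borel $\sigma$-field. So the sets are empty for all large $L$, and continuity on the sphere gives (b).

If $k=\infty$, compactness gives a unit $w$ with $\E\{H_j(w^\top T)\mid Y\}=0$ for all $j\ge1$. The normal law is determined by its moments, which proves (c).
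\end{proof}

In particular, for a link of finite order, $H_0$ holds if and only if $\rho_i=0$.

\section{Statistical Inference}

\subsection{Target of estimation}

If $\zeta$ is estimated with error $\delta$, the null bias of the association is $\nu_{hj}(\delta)$, by Proposition \ref{prop}(a).

\begin{remark}\rm
This bias matters even for $j=s=1$. Let $p=n$, $X_{-1}\sim N(0,I)$, $X_1=X_2/2+Z_1$ and $Y=X_2$, so that $H_0$ holds for $i=1$. Use the Lasso with penalty $\lambda_n=C(\log p/n)^{1/2}$ and $C$ large. By its optimality conditions, with probability tending to one it selects only $X_2$, and it shrinks the least squares coefficient by $\lambda_n\{1+o_p(1)\}$. The plug-in SDA for the slice $\{Y>0\}$ is then $(2\pi)^{-1/2}\lambda_n\{1+o_p(1)\}$, which is not $O_p(n^{-1/2})$. So the central limit theorem in Ye et al.\ (2024) needs a bias correction. We use none of their asymptotic results.
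\end{remark}

Let $A_{hj}=\E\{I(Y\in J_h)(X_{-i}+\iota X'_{-i})^{\otimes j}\}$, arranged as a real $(p-1)\times(p-1)^{j-1}$ matrix. The bias is then $\nu_{hj}(\delta)=\delta^\top A_{hj}\delta^{\otimes(j-1)}$. For a matrix $D$ of this shape, put
\[
\|D\|_{(s)}=\sup\big\{|u_1^\top D(u_2\otimes\cdots\otimes u_j)|:\ u_1,\dots,u_j\text{ are $2s$-sparse unit vectors}\big\}.
\]
We estimate $A_{hj}$ only in this weak norm.

Split the data into folds $\mathcal D_1$ and $\mathcal D_3$, each with $\lfloor n/3\rfloor$ labeled observations, and a fold $\mathcal D_2$ with the remaining $m\ge N/3$ predictor vectors. Let $\bx_i$ and $\bx_{-i}$ denote the columns of the design in $\mathcal D_2$. In Sections 3.1 and 3.2, the constants $c,C,C_1,C_2$ depend only on $L$ and $M$. Fix $\alpha\in[p^{-2},1)$ and put $t=\log(e/\alpha)$.

\medskip
\noindent{\bf Algorithm 1} (Balanced nodewise regression at resolution $L$).
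\begin{enumerate}
\item From $\mathcal D_1$, compute the estimators $\hat A_{hj}$ of Lemma \ref{pilot} below.
\item Regress $\bx_i$ on $\bx_{-i}$ by the Lasso. Let $\hat\zeta$ keep the $s$ coefficients of largest absolute value.
\item For all $h$ and $j\le L$, let the $m\times(p-1)^{j-1}$ matrix $W_{hj}$ minimize
\[
\|m^{-1}\bx_{-i}^\top W-\hat A_{hj}\|_{(s)}\quad\text{subject to}\quad\|W\|_F^2\le C_1m.
\]
\item Let $\tilde\zeta$ minimize $\max_{h,j}\|W_{hj}^\top(\bx_i-\bx_{-i}\zeta')\|$ over the $s$-sparse vectors $\zeta'$ with $\|\zeta'-\hat\zeta\|\le C_2\Delta_N$.
\end{enumerate}

\subsection{Theoretical properties}

The next two results hold for every conditional law of $Y$ given $X$, whether or not $H_0$ is true.

\begin{lemma}\label{pilot}
Under (C1), $\|A_{hj}\|_F^2\le j!M^j$. There are estimators based on $\mathcal D_1$ such that $\max_{h,j}\|\hat A_{hj}-A_{hj}\|_{(s)}\le C\Delta_n$ with probability at least $1-2^{-L-2}\alpha$.
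\end{lemma}

\begin{theorem}\label{bal}
Assume (C1) and $\Delta_N\le c$. With probability at least $1-2^{-L-1}\alpha$, the error $\delta=\zeta-\tilde\zeta$ satisfies $\|\delta\|\le C\Delta_N$ and
\[
|\nu_{hj}(\delta)|\le C\Delta_N^{j-1}\big(\Delta_N\Delta_n+\sqrt{t/N}\big)\quad\text{for all $h$ and all }j\le L.
\]
\end{theorem}

The Euclidean error has the same order as that of the Lasso. The gain comes from its direction, which is nearly uninformative about $Y$.

\subsection{Hypothesis testing}

Let $\tilde z^\top X=X_i-\tilde\zeta^\top X_{-i}$. Divide $\mathcal D_3$ into disjoint pairs, and let $\hat\nu_{hj}$ be the median-of-means estimator computed from the variables $I(Y\in J_h)\,\mathrm{Re}\{\tilde z^\top(X+\iota X')\}^j$. The test $\psi_L$ rejects when
\begin{equation}\label{tau}
|\hat\nu_{hj}|>\tau_j:=C_3\big(\Delta_N^j\Delta_n+\sqrt{t/n}\big)\quad\text{for some $h$ and some }j\le L.
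\end{equation}
It is run only if $\max(\Delta_N,t/n)\le c_L$, and it accepts otherwise. The constants $C_3$ and $c_L\le1/L$ depend only on $L$ and $M$. The final test $\psi$ rejects when some $\psi_L$ does. It involves finitely many resolutions and uses no information about $f$, $d$ or $k$.

\begin{theorem}\label{upper}
Assume (C1), and let $\alpha\in[p^{-2},1)$ and $t=\log(e/\alpha)$.

(a) Under $H_0$, for any law of $Y$ given $X_{-i}$, the test $\psi$ rejects with probability at most $\alpha$.

(b) For every link with $k=k(f)<\infty$ there is $C_f$, depending only on $f$ and $M$, such that $\psi$ rejects with probability at least $1-\alpha$ whenever (C2) holds and $\rho_i\ge C_f\,r_k(t)$.
\end{theorem}

The lower bounds are stated in the following regime.
\begin{description}
\item[(C3)] Dimension: $n\to\infty$ and $p\ge\max(n,s)^{2+\gamma}$ for a fixed $\gamma>0$.
\end{description}
Let $\mathcal P_0(f)$ be the set of models that satisfy (C1) and (C2) with link $f$ and $\rho_i=0$. Let $\mathcal P_1(f,\rho)$ be the set of those with $\Sigma=I$ and $\rho_i\ge\rho$. A lower bound for these small classes applies even to tests that know the link.

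\begin{theorem}\label{lower}
Assume (C3), fix $\alpha,\beta\in(0,1)$, and let $\psi_n$ be any tests of level $\alpha$ on $\mathcal P_0(f)$. If $k=k(f)<\infty$, there is $c>0$, depending only on $k,\gamma,\beta$, such that
\[
\limsup_{n\to\infty}\ \inf_{P\in\mathcal P_1(f,\,c\,r_k(1))}\E_P\psi_n\le\alpha+\beta.
\]
If $k=\infty$, then $\limsup_n\inf_{P\in\mathcal P_1(f,1)}\E_P\psi_n\le\alpha$.
\end{theorem}

Under (C3), the minimax separation rate is therefore $r_k(1)$. The proofs also show that it is $n^{-1/(2k)}$ when $\Sigma=I$ is known. The two rates have the same order, in the range $s\log p\le n$, if and only if
\[
N\gtrsim(s\log p)^{1+1/k}.
\]
For $N=n$, this is the condition $s\log p\lesssim n^{k/(k+1)}$.

\subsection{Multiple hypothesis testing}

The Markov blanket $\mathcal A$ is the set of indices for which (\ref{H0}) fails. It may contain almost all predictors, most of them with negligible effects. We therefore ask for the least effect size that guarantees selection while false discoveries are controlled.

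\begin{theorem}\label{multi}
(a) Let $q\in[1/p,1)$, and let $\hat{\mathcal A}$ consist of the indices rejected by $\psi$ at level $q/p$. Under (C1), its familywise error rate, and hence its false discovery rate (FDR), is at most $q$. If (C2) also holds with $k<\infty$, then for a constant $C_f$, with probability at least $1-q$,
\[
\{i:\rho_i\ge C_f\,r_k(\log p)\}\subseteq\hat{\mathcal A}\subseteq\mathcal A.
\]

(b) Assume (C3), $\log p\le n$ and $k=k(f)<\infty$. There is $c>0$ with the following property. For any procedure whose FDR is at most $q$ under all laws satisfying (C1), there are a model satisfying (C1) and (C2) with link $f$, and an index $i$ with $\rho_i\ge c\,r_k(\log p)$, such that $i$ is selected with probability at most $q+o(1)$.
\end{theorem}

\section{Computational Limits}

Algorithm 1 searches over sparse vectors and takes exponential time. The next result gives the rates that convex optimization achieves.

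\begin{theorem}\label{poly}
Let $k=k(f)<\infty$, $\alpha\in[p^{-2},1)$ and $t=\log(e/\alpha)$. There is a polynomial-time test, depending on $f$ only through $k$ and the resolution in Proposition \ref{prop}(b), that has level $\alpha$ under (C1) and $H_0$. Under (C1) and (C2), its power is at least $1-\alpha$ if
\[
\rho_i\ge C_f\,r_1(t)\ \text{ when }k=1,\qquad
\rho_i\ge C_f\{(t/n)^{1/(2k)}+\Delta_N\}\ \text{ when }k\ge2.
\]
\end{theorem}

To state the converse, let $\mathbb G_0$ be the law of an $sb\times sb$ matrix of independent fair bits. Cut the rows into $s$ consecutive blocks of size $b$, and likewise the columns. Under $\mathbb G_1$, one row or column is chosen uniformly and independently from each block, and the resulting $s\times s$ submatrix is filled with ones.
\begin{description}
\item[(C4)] Partite planted clique hypothesis: for every fixed $\eta_0>0$ and $b=\lceil s^{1+\eta_0}\rceil$, every sequence of randomized circuits of size polynomial in $s$ has acceptance probabilities under $\mathbb G_0$ and $\mathbb G_1$ that differ by $o(1)$.
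\end{description}
This is implied by the circuit version of the partite planted clique conjecture of Brennan and Bresler (2020), stated with vanishing advantage. Indeed, take their graph with $2s$ parts of size $b$, and keep the edges between the first $s$ and the last $s$ parts. Below, a polynomial-time test reads each data entry to polynomially many binary digits.

\begin{theorem}\label{hard}
Assume (C3), (C4), $s\le N$, and $\max(N,p)\le n^K$ for a fixed $K$. Let $f$ be any link with $2\le k<\infty$, and fix $\alpha\in(0,1)$ and $\eta>0$. Any polynomial-time tests $\psi_n$ of level $\alpha$ on $\mathcal P_0(f)$ satisfy
\[
\limsup_{n\to\infty}\ \inf_{P\in\mathcal P_1(f,\rho_n)}\E_P\psi_n\le\alpha,\qquad
\rho_n=n^{-\eta}\big(n^{-1/(2k)}+\Delta_N\big).
\]
\end{theorem}

For $N=n$ and $s=n^a$, the gap is a power of $n$ whenever $1-1/k<a<1$. For example, take $Y=T_1T_2+\epsilon$, $s=n^{2/3}$ and $p=n^3$. Effects of size $n^{-1/4}$ are detectable, up to logarithms, whereas under (C4) polynomial-time tests need $n^{-1/6-o(1)}$.

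\section{Discussion}

For a Gaussian design with a sparse precision matrix and large $p$, the coverage order determines the detectable effect size, the sparsity that can be tolerated, and the value of unlabeled data. Under (C4), it also determines whether the optimal rate can be reached efficiently. Three limitations remain.

\emph{Smaller dimensions.} The lower bounds use $p\gg n^2$ to make dense coefficients indistinguishable from noise. For smaller $p$, the upper bounds still hold, but we do not claim that they are optimal.

\emph{Constants.} The thresholds contain conservative constants that depend on $M$, and the power guarantees depend on the link. A version intended for data analysis would need sharper calibration.

\emph{Knowledge of $s$.} The tests require an upper bound on $s$. The alternatives in Theorem \ref{lower} have $\Sigma=I$, so the cost of being valid at sparsity $s$ is paid even when the predictors are independent.

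\appendix
\section{Proofs}

\subsection{Standard facts}

We use the following results.
\begin{description}
\item[(F1)] For a standard normal vector $G$ and a fixed matrix $\Gamma$, we have $\|\Gamma G\|\le\|\Gamma\|_F+\sqrt{2x}\|\Gamma\|$ with probability at least $1-e^{-x}$. This is Gaussian concentration.
\item[(F2)] Take $n'$ independent copies of a variable with variance at most $V$, and let $1\le x\le n'/10$. The median of the means of $\lceil8x\rceil$ equal blocks has error at most $C(Vx/n')^{1/2}$ with probability at least $1-e^{-x}$ (Lugosi and Mendelson, 2019).
\item[(F3)] Consider an average of $m$ independent copies of a product of two centered normal variables with bounded variances. For $x\le m$, it lies within $C(x/m)^{1/2}$ of its mean with probability at least $1-2e^{-x}$. This is Bernstein's inequality.
\item[(F4)] Assume (C1). For every $K$ there are constants such that, if $m\ge Cs\log p$, the nodewise Lasso with penalty $C'(\log p/m)^{1/2}$ has Euclidean error at most $C''(s\log p/m)^{1/2}$ with probability at least $1-p^{-K}$ (Bickel et al., 2009; Raskutti et al., 2010).
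\end{description}
In the proofs of the upper bounds, ``with high probability'' means that the failure probability is at most $\alpha/K$. Here $K$ can be any prescribed constant, at the price of changing $c$ and $C$. Since $\alpha\ge p^{-2}$, this is achieved by taking $x$ to be a large multiple of $t$ or of $s\log p$. The number of pairs $(h,j)$ depends only on $L$.

\subsection{Proof of Lemma \ref{pilot}}

For a real tensor $S$ of order $j$, let $q_S(X)=\E\{\langle S,(X_{-i}+\iota X'_{-i})^{\otimes j}\rangle\mid X\}$. If the covariance is the identity, $q_S$ is a linear combination of products of Hermite polynomials. Their orthogonality gives $\E q_S^2=j!\|\mathrm{sym}\,S\|_F^2\le j!\|S\|_F^2$. In general, the substitution $X_{-i}=\Sigma_{-i,-i}^{1/2}G$ gives $\E q_S^2\le j!M^j\|S\|_F^2$. Since $\langle S,A_{hj}\rangle=\E\{I(Y\in J_h)q_S(X)\}$, the Cauchy--Schwarz inequality proves the first claim.

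For each support of size $\min(2s,p-1)$, take a $1/(2j)$-net of its unit sphere with at most $(1+4j)^{2s}$ points. Let $\mathcal N$ be the union of these nets. Then $\log|\mathcal N^j|\le Cs\log p$. Replacing the $j$ arguments one at a time gives
\begin{equation}\label{net}
\|D\|_{(s)}\le2\max_{u_1,\dots,u_j\in\mathcal N}|u_1^\top D(u_2\otimes\cdots\otimes u_j)|.
\end{equation}
If $s\log p>cn$, take $\hat A_{hj}=0$. Its error is at most $\|A_{hj}\|_F\le C\Delta_n$.

Otherwise, divide $\mathcal D_1$ into pairs. For each tuple in $\mathcal N^j$, apply (F2) to $I(Y\in J_h)\,\mathrm{Re}\prod_lu_l^\top(X+\iota X')$, which has bounded variance. With $x=Cs\log p$, all these estimates are within $C\Delta_n$ of their means with high probability. Let $\hat A_{hj}$ minimize the largest discrepancy between its values on $\mathcal N^j$ and these estimates. Comparing it with $A_{hj}$ and using (\ref{net}) proves the second claim. \qed

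\subsection{Proof of Theorem \ref{bal}}

We first show that good weights exist. Fix $(h,j)$, drop these indices, and set
\[
W^0=\bx_{-i}\Sigma_{-i,-i}^{-1}A.
\]
By Lemma \ref{pilot}, $\|\Sigma_{-i,-i}^{-1/2}A\|_F^2\le L!M^{L+1}$. Apply (F1) with $x=m/2$ to the vector of entries of $W^0$. With high probability, $\|W^0\|_F^2\le C_1m$ for $C_1=4L!M^{L+1}$.

For unit vectors $u_1,\dots,u_j$, the quantity $m^{-1}u_1^\top\bx_{-i}^\top W^0(u_2\otimes\cdots\otimes u_j)$ is an average of the type in (F3), with mean $u_1^\top A(u_2\otimes\cdots\otimes u_j)$. By (\ref{net}) and a union bound, $\|m^{-1}\bx_{-i}^\top W^0-A\|_{(s)}\le C\Delta_N$ with high probability. As $W^0$ is feasible in Step 3 and $\Delta_N\le\Delta_n$, the minimizer satisfies
\begin{equation}\label{imb}
\|m^{-1}\bx_{-i}^\top W_{hj}-A_{hj}\|_{(s)}\le C\Delta_N+2\|\hat A_{hj}-A_{hj}\|_{(s)}\le C\Delta_n.
\end{equation}

Next, $W_{hj}$ is a function of $\mathcal D_1$ and $\bx_{-i}$. It is therefore independent of $\bz=\bx_i-\bx_{-i}\zeta\sim N(0,\sigma_i^2I_m)$. By (F1) and the Frobenius constraint, with high probability,
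\begin{equation}\label{noise}
\max_{h,j}\|m^{-1}W_{hj}^\top\bz\|\le C\sqrt{t/N}.
\end{equation}
This bound does not depend on the number of columns of $W_{hj}$.

The vector $\hat\zeta$ is a nearest $s$-sparse vector to the Lasso solution, so its error is at most twice the Lasso error. By (F4), $\zeta$ is feasible in Step 4 with high probability, for a suitable $C_2$. On these events, $\delta$ is $2s$-sparse and $\|\delta\|\le2C_2\Delta_N$. Also $\bx_{-i}\delta=(\bx_i-\bx_{-i}\tilde\zeta)-\bz$, so the optimality of $\tilde\zeta$ and (\ref{noise}) give $\|m^{-1}W_{hj}^\top\bx_{-i}\delta\|\le2C\sqrt{t/N}$. Therefore
\begin{align*}
|\nu_{hj}(\delta)|
&\le\|A_{hj}-m^{-1}\bx_{-i}^\top W_{hj}\|_{(s)}\|\delta\|^j+\|m^{-1}W_{hj}^\top\bx_{-i}\delta\|\,\|\delta\|^{j-1}\\
&\le C\Delta_n\Delta_N^j+C\Delta_N^{j-1}\sqrt{t/N},
\end{align*}
where the last step uses (\ref{imb}). \qed

\subsection{Proofs of Theorems \ref{upper} and \ref{poly}}

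Suppose that $\psi_L$ is run. We have $\tilde z=z+\delta$, and $\tilde z^\top\Sigma\tilde z\le C$ on the event of Theorem \ref{bal}. Apply (F2) conditionally on $\mathcal D_1$ and $\mathcal D_2$, with $x$ a constant multiple of $t$. For $C_3$ large and $c_L$ small, with probability at least $1-2^{-L}\alpha$,
\begin{equation}\label{good}
|\hat\nu_{hj}-\nu_{hj}(\tilde z)|\le\tau_j/2\quad\text{and}\quad|\nu_{hj}(\delta)|\le\tau_j/2\qquad\text{for all }h,j.
\end{equation}
Under $H_0$, Proposition \ref{prop}(a) shows that $\psi_L$ accepts on this event. Summing over $L$ proves Theorem \ref{upper}(a).

For (b), take $L$ and $\lambda$ from Proposition \ref{prop}(b). If $\psi_L$ is not run, then $r_k(t)\ge c_L^2$. Since $\rho_i\le1$, the claim is then vacuous for $C_f>c_L^{-2}$. Otherwise, suppose that (\ref{good}) holds and $\psi_L$ accepts. Then $|\nu_{hj}(\tilde z)|\le2\tau_j$ for all $h,j$. Applying Proposition \ref{prop}(b) to both $\tilde z$ and $\delta$ gives
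\[
\lambda\sigma_i\rho_i=\lambda\|B^\top\Sigma z\|
\le\lambda\|B^\top\Sigma\tilde z\|+\lambda\|B^\top\Sigma\delta\|
\le2\max_{j\le k}(2\tau_j)^{1/j}\le C\,r_k(t).
\]
The last step uses $\Delta_n\le1$ and $t\le n$. For $C_f$ large, this contradicts $\rho_i\ge C_fr_k(t)$. Theorem \ref{upper} follows.

For Theorem \ref{poly}, use only this resolution $L$. If $k\ge2$ or $\Delta_n=1$, take $\tilde\zeta=\hat\zeta$. Then $|\nu_{hj}(\delta)|\le\|A_{hj}\|_F\|\delta\|^j\le C\Delta_N^j$ with high probability. The argument above applies with $\Delta_n$ replaced by $1$ in (\ref{tau}).

If $k=1$ and $\Delta_n<1$, use only $j=1$. Let $\hat A_{h1}$ be the mean of $I(Y\in J_h)X_{-i}$ over $\mathcal D_1$. Its coordinates are averages of sub-Gaussian variables, so $\|\hat A_{h1}-A_{h1}\|_\infty\le C(\log p/n)^{1/2}$ with high probability. Carry out Step 3 with the maximum norm in place of $\|\cdot\|_{(s)}$. This is a convex program of polynomial size, and accuracy $1/n$ suffices. The same $W^0$ shows that $\|m^{-1}\bx_{-i}^\top W_{h1}-A_{h1}\|_\infty\le C(\log p/n)^{1/2}$.

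Again take $\tilde\zeta=\hat\zeta$, so that $\|\delta\|_1\le C\sqrt s\,\Delta_N$. Since $\nu_{h1}$ is linear, (F2) and (\ref{noise}) give
\[
\big|\hat\nu_{h1}-m^{-1}W_{h1}^\top(\bx_i-\bx_{-i}\hat\zeta)-\nu_{h1}(z)\big|
\le|\delta^\top(A_{h1}-m^{-1}\bx_{-i}^\top W_{h1})|+C\sqrt{t/n}\le Cr_1(t).
\]
Reject when one of these corrected statistics exceeds the last bound in absolute value. Proposition \ref{prop} gives the level and the power. \qed

\subsection{Two lemmas for the lower bounds}

Take $i=1$ unless stated otherwise. Split $X=(X^{(1)},X^{(2)})$ into blocks of sizes $p_1=\lceil p/2\rceil$ and $p_2=p-p_1$. A \emph{latent model} is a law with the following properties:
\begin{itemize}
\item $(X^{(1)},T)$ is centered and jointly Gaussian, with $T\sim N(0,I_d)$;
\item $X^{(2)}$ is standard normal and independent of $(X^{(1)},T)$, and $X$ satisfies (C1);
\item $Y=f(T,\epsilon)$, with $\epsilon$ independent of $(X,T)$.
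\end{itemize}
Here $T$ need not be a function of $X$. We still define $\rho_i$ by (\ref{rho}). Distances between models refer to the laws of the whole data set.

\begin{lemma}\label{dense}
Under (C3), every latent model is within total variation $o(1)$ of a mixture of models satisfying (C1) and (C2) with the same $f$, the same $\Sigma$, and the same $\rho_i$ for $i\le p_1$. The bound is uniform over latent models.
\end{lemma}

\begin{proof}
Write $T=B_1^\top X^{(1)}+DG$, where $D$ is a $d\times d$ matrix and $G\sim N(0,I_d)$ is independent of $X$. Let $O$ be uniform on the $p_2\times d$ matrices with orthonormal columns, and replace $G$ by $O^\top X^{(2)}$. For each value of $O$, this gives a model of the required kind.

Let $\bx$ be the $n\times p_2$ matrix of labeled copies of $X^{(2)}$, and let $\mathbf G$ be an independent $n\times d$ standard normal matrix. It suffices to compare $(\bx,\bx O)$ with $(\bx,\mathbf G)$. Given $\bx$, the matrix $\bx O$ has the law of $V^{1/2}\Gamma$. Here $V=\bx\bx^\top/p_2$, and $\Gamma$ is $\sqrt{p_2}$ times the $n\times d$ corner of a Haar orthogonal matrix.

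Jiang (2006) proved that the total variation between $\Gamma$ and $\mathbf G$ tends to zero when $n$ and $d$ are $o(\sqrt{p_2})$. If $\|V-I\|_F\le1/2$, the Kullback--Leibler divergence of $V^{1/2}\mathbf G$ from $\mathbf G$, given $V$, is at most $d\|V-I\|_F^2$. Finally, $\E\|V-I\|_F^2=n(n+1)/p_2\to0$. Pinsker's inequality completes the proof.
\end{proof}

Suppose that $k<\infty$. By the minimality of $k$, there is a unit vector $w$ such that $T_w=w^\top T$ satisfies $\E\{h_j(T_w)\mid Y\}=0$ for $1\le j<k$, where $h_j=H_j/\sqrt{j!}$. Fix this $w$. Define
\[
\varphi_a(x,x')=\sum_{j\ge0}a^jh_j(x)h_j(x'),\qquad
\ell_a(x,y)=\E\{\varphi_a(x,T_w)\mid Y=y\}.
\]
By Mehler's formula, $\varphi_a$ is the density of a standard normal pair with correlation $a$, relative to an independent pair. Let $U$ be standard normal and jointly Gaussian with $T$, with $\Cov(T,U)=aw$ and $(U,T)$ independent of $\epsilon$. Then $\ell_a$ is the density of $(U,Y)$ relative to the product of its marginals. The norms $\|\cdot\|_r$ below are $L^r$ norms under such product measures.

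\begin{lemma}\label{mehler}
For $0\le a\le1/14$, we have $\|\varphi_a-1\|_8\le14a$, $\|\ell_a-1\|_8\le2(7a)^k$ and $\|1/\ell_a\|_2\le2$.
\end{lemma}

\begin{proof}
Gaussian hypercontractivity gives $\|h_j\|_8\le7^{j/2}$ (Janson, 1997, Chapter 5), and conditional expectation does not increase this norm. So the $j$th term of either expansion has norm at most $(7a)^j$. Summing from $j=1$ and from $j=k$ gives the first two bounds. The formula for the bivariate normal density gives $\varphi_a(x,x')^{-2}\le\exp\{a(x^2+x'^2)/(1-a)\}$, whose mean is at most $13/11$. Jensen's inequality gives the third bound.
\end{proof}

Let $Q_\rho$ denote the latent model with $\Sigma=I$, $\Cov(T,X_1)=\rho w$ and $\Cov(T,X_{-1})=0$. It has $\rho_1=\rho$. Under $Q_0$, $Y$ is independent of $X$.

\subsection{Proof of Theorem \ref{lower}}

By Lemma \ref{dense}, a test of level $\alpha$ on $\mathcal P_0(f)$ has level $\alpha+o(1)$ on the latent models with $\rho_1=0$. By the same lemma, its least power on $\mathcal P_1(f,\rho)$ is at most its power under $Q_\rho$ plus $o(1)$. It therefore suffices to approximate $Q_\rho$ by mixtures of latent null models.

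If $k=\infty$, take $w$ from Proposition \ref{prop}(c). Then $Q_1$ and $Q_0$ give the same law to the data, and the claim follows. If $k<\infty$, we treat the two terms of $r_k(1)$ separately, and use the larger one for each $n$.

\emph{First term.} By Lemma \ref{mehler}, for $\rho\le1/14$,
\begin{equation}\label{two}
1+\chi^2(Q_\rho\|Q_0)=(1+\|\ell_\rho-1\|_2^2)^n\le\exp\{4n(7\rho)^{2k}\}.
\end{equation}
For $\rho=cn^{-1/(2k)}$ with $c$ small, the total variation is at most $\beta$.

\emph{Second term.} Take $s$ disjoint blocks of size $b=\lfloor(p_1-1)/s\rfloor$ in $\{2,\dots,p_1\}$. Let $S$ contain one independent uniform element of each block, and put $u=\mathbf 1_S/\sqrt s$. For a constant $c\le1/14$, set
\[
\kappa=c\Delta_N,\qquad a=c\Delta_n^{1/k},\qquad\rho=a\kappa.
\]
Define the latent model $P_u$ by
\[
U=u^\top X_{-1},\qquad X_1=\kappa U+\sqrt{1-\kappa^2}\,Z,\qquad T=aUw+(I-a^2ww^\top)^{1/2}G,
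\]
where $X_{-1}$, $Z$ and $G$ are independent and standard normal. The covariance of $X$ has eigenvalues in $[1-\kappa,1+\kappa]$, and it is the identity outside a block of size $s+1$. Thus (C1) holds. Moreover $\rho_1=0$ and $\Cov(T,X_1)=\rho w$. In particular, $(X_1,Y)$ has the same law under $P_u$ and $Q_\rho$.

For one labeled observation, the likelihood ratio of $P_u$ to $Q_\rho$ is
\[
\lambda_u=\varphi_\kappa(X_1,U)\,\ell_a(U,Y)/\ell_\rho(X_1,Y).
\]
Write $\varphi_\kappa\ell_a-\ell_\rho=(\varphi_\kappa-1)\ell_a+(\ell_a-1)-(\ell_\rho-1)$. H\"older's inequality and Lemma \ref{mehler} give
\[
\E_{Q_\rho}(\lambda_u-1)^2\le\|\varphi_\kappa\ell_a-\ell_\rho\|_4^2\,\|1/\ell_\rho\|_2\le C_k(\kappa^2+a^{2k}),
\]
where $C_k\ge2$ depends only on $k$.

Under $Q_\rho$, $X_{-1}$ is standard normal and independent of $(X_1,Y)$. Since the laws of $(X_1,Y)$ agree, $\E_{Q_\rho}(\lambda_u\mid X_1,Y)=1$. Hence $\lambda_u=1+\sum_{j\ge1}g_j(X_1,Y)h_j(U)$, with coefficients $g_j$ that do not depend on $u$. As $0\le u^\top u'\le1$,
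\[
\E_{Q_\rho}\lambda_u\lambda_{u'}=1+\sum_{j\ge1}(\E g_j^2)(u^\top u')^j\le1+C_k(\kappa^2+a^{2k})u^\top u'.
\]
For an unlabeled observation, the corresponding expectation is $\sum_{j\ge0}(\kappa^2u^\top u')^j\le1+2\kappa^2u^\top u'$.

Let $\Lambda_u$ be the likelihood ratio of the whole data set, and let $R=|S\cap S'|=s\,u^\top u'$. Since $N\kappa^2+na^{2k}\le2c^2s\log p$,
\begin{equation}\label{over}
\E_{Q_\rho}\Lambda_u\Lambda_{u'}\le\exp\{C_k(N\kappa^2+na^{2k})R/s\}\le\vartheta^R,\qquad\vartheta=p^{2C_kc^2}.
\end{equation}
For independent $S$ and $S'$, $R$ is binomial with parameters $s$ and $1/b$. By (C3), $s/b\le Cp^{-\gamma/(2+\gamma)}$. Choose $c$ so small that $\vartheta s/b\to0$. Then
\begin{equation}\label{mom}
\E\vartheta^R\le e^{\vartheta s/b}\to1,\qquad\E(R\vartheta^R)\le(\vartheta s/b)e^{\vartheta s/b}\to0.
\end{equation}
The first limit shows that the $\chi^2$ divergence of the mixture of the $P_u$ from $Q_\rho$ tends to zero. Since $\rho=c^2\Delta_N\Delta_n^{1/k}$, the theorem follows. \qed

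\subsection{Proof of Theorem \ref{multi}}

Part (a) follows from Theorem \ref{upper} and a union bound over the $p$ indices, because $\log(ep/q)\le4\log p$. For (b), Lemma \ref{dense} shows that it suffices to exhibit a latent model with the stated property. Again we treat the two terms of the rate separately.

Let $\rho=c(\log p/n)^{1/(2k)}$. For $i\le p_1$, let $Q_\rho^{(i)}$ be $Q_\rho$ with coordinates $1$ and $i$ exchanged. Under $Q_0$, the likelihood ratios of these models are uncorrelated, because they are independent with mean one given the responses. By (\ref{two}), each has second moment at most $\sqrt p$ when $c$ is small. So the uniform mixture of the $Q_\rho^{(i)}$ has $\chi^2$ divergence at most $\sqrt p/p_1\to0$ from $Q_0$. Under $Q_0$, the FDR equals $P(\hat{\mathcal A}\ne\emptyset)$. Hence $Q_\rho^{(i)}(\hat{\mathcal A}\ne\emptyset)\le q+o(1)$ for some $i$.

For the second term, use $P_u$ and $Q_\rho$ from the previous proof. Under $P_u$, every index outside $S$ is null. Put $\pi_l=I(l\in\hat{\mathcal A})/\max(1,|\hat{\mathcal A}|)$. The false discovery proportion is at least $I(\hat{\mathcal A}\ne\emptyset)-\sum_{l\in S}\pi_l$. Since $\sum_l\pi_l^2\le1$, the Cauchy--Schwarz inequality, (\ref{over}) and (\ref{mom}) give
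\begin{align*}
\E_u\E_{P_u}\sum_{l\in S}\pi_l
&=\E_{Q_\rho}\sum_l\pi_l\,\E_u\{I(l\in S)\Lambda_u\}\\
&\le\Big[\E_{Q_\rho}\sum_l\big(\E_u\{I(l\in S)\Lambda_u\}\big)^2\Big]^{1/2}\le\{\E(R\vartheta^R)\}^{1/2}\to0.
\end{align*}
Thus $\hat{\mathcal A}$ is nonempty with probability at most $q+o(1)$ under the mixture of the $P_u$, and hence under $Q_\rho$. \qed

\subsection{Proof of Theorem \ref{hard}}

We may argue along subsequences. If $\Delta_N\le n^{-1/(2k)}\sqrt{\log p}$, then $\rho_n=o(n^{-1/(2k)})$, and (\ref{two}) with Lemma \ref{dense} proves the claim for all tests. Otherwise $s/N>n^{-1/k}\ge N^{-1/2}$. Then $N<s^2$, all sizes are polynomial in $s$, and $\rho_n\le2n^{-\eta}\Delta_N$.

Put $\eta_0=\min(\gamma,\eta/K)/2$, $b=\lceil s^{1+\eta_0}\rceil$ and $g=\lceil N/s\rceil\le b$. For large $n$, $sb+1\le p_1$. Define
\[
\mu=\frac1{\log s},\quad\Lambda=\sqrt b\log^2s,\quad\theta=\frac{\mu\sqrt s}\Lambda,\quad
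a=\frac14,\quad\kappa=\frac1{4\sqrt g},\quad\rho=\frac{a\kappa\theta^2}{1+\theta^2}.
\]
Since $g\le2N/s$ and $s\le n^K$, for large $n$ we have
\begin{equation}\label{size}
\rho\ge c\,s^{-\eta_0}(\log s)^{-6}\sqrt{s/N}\ge2n^{-\eta}\Delta_N\ge\rho_n.
\end{equation}
We will map $\mathbb G_0$ to $Q_\rho$, and $\mathbb G_1$ to a mixture of latent null models, up to total variation $o(1)$.

\emph{Step 1: an auxiliary variable.} Let $(\xi,X_1,T)$ be jointly Gaussian and independent of $\epsilon$, with standard normal marginals and
\[
\Cov(\xi,X_1)=\kappa,\qquad\Cov(T,\xi)=aw,\qquad\Cov(T,X_1)=\rho w.
\]
This law exists because the covariance of $(\xi,X_1,T_w)$ is diagonally dominant. Let $Y=f(T,\epsilon)$. We claim that
\begin{equation}\label{omega}
\omega:=\E\big[\{\E(\xi\mid X_1,Y)\}^2\big]\le C/g.
\end{equation}
Indeed, $\E(\xi\mid X_1,T)=c_1X_1+c_2T_w$, where $c_1=(\kappa-\rho a)/(1-\rho^2)\in[0,2\kappa]$ and $|c_2|\le1$. Since $k\ge2$, we have $\E(T_w\mid Y)=0$. Bayes' formula therefore gives
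\[
\E(T_w\mid X_1=x,Y=y)=\frac{\E[T_w\{\varphi_\rho(x,T_w)-1\}\mid Y=y]}{\ell_\rho(x,y)}.
\]
By the inequalities of Jensen and H\"older and by Lemma \ref{mehler}, the second moment of this variable is at most $\|T_w\|_8^2\|\varphi_\rho-1\|_8^2\|1/\ell_\rho\|_2\le C\rho^2$. As $\rho\le\kappa$, this proves (\ref{omega}).

\emph{Step 2: the rotation matrices.} Independently for $r=1,\dots,s$, draw $g$ independent copies of $(X_1,Y)$. Given each copy, draw $b$ independent values from the conditional law of $\xi$, and use them as one row of a $g\times b$ matrix $\Xi_r$.

Unconditionally, the rows are independent, each entry is standard normal, and each row has second moment matrix $(1-\omega)I+\omega\mathbf 1\mathbf 1^\top$. By (\ref{omega}),
\[
\|\E\,\Xi_r^\top\Xi_r\|\le g(1+\omega b)\le Cb.
\]
We use the matrix Chernoff inequality (Tropp, 2012). Suppose that independent positive semidefinite $b\times b$ matrices have norm at most $R_0$, and that the mean of their sum has norm at most $m_0$. Then, for $x\ge m_0$, the sum has norm at least $x$ with probability at most $b(em_0/x)^{x/R_0}$.

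Replace by zero any row with an entry exceeding $\log s$ in absolute value. With probability $1-o(1)$, no row of any $\Xi_r$ is changed. Apply the inequality to the outer products of the truncated rows, with $R_0=b\log^2s$, $m_0=Cb$ and $x=\Lambda^2$. A union bound over $r$ gives $\max_r\|\Xi_r\|\le\Lambda$ with probability $1-o(1)$. Put $F_r=\Xi_r/\Lambda$ on this event, and $F_r=0$ otherwise.

\emph{Step 3: Gaussianization.} Let $\phi$ be the standard normal density. Independently replace each input bit $1$ by a draw from $N(\mu,1)$, and each bit $0$ by a draw from the density proportional to $\{2\phi(x)-\phi(x-\mu)\}_+$. The function $2\phi(x)-\phi(x-\mu)$ integrates to one and is nonnegative for $x\le\mu^{-1}\log2$. Its negative part therefore has mass at most $e^{-c\log^2s}$. So a fair bit is mapped to within this total variation distance of $N(0,1)$.

Let $G_r$ be the $r$th block of $b$ rows of the resulting matrix. Up to total variation $o(1)$, all entries are independent standard normal variables under $\mathbb G_0$. Under $\mathbb G_1$, let $S$ be the set of planted columns and $l_r$ the planted row in block $r$. Then $\mu\mathbf 1_S^\top$ is added to row $l_r$ of $G_r$.

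\emph{Step 4: the output.} With fresh $g\times sb$ standard normal matrices $G'_r$, form
\[
F_rG_r+(I-F_rF_r^\top)^{1/2}G'_r,\qquad r=1,\dots,s.
\]
Use each row as $(X_2,\dots,X_{sb+1})$, and attach the pair $(X_1,Y)$ that generated the matching row of $\Xi_r$. Fill the other coordinates with independent standard normal variables. Keep $N$ of these $sg$ observations, and keep $n$ of their responses.

Given all variables of Step 2, the noise in the displayed matrices is standard normal, because $F_rF_r^\top+(I-F_rF_r^\top)=I$. It is therefore independent of those variables. Under $\mathbb G_0$, the output is thus within $o(1)$ of a data set from $Q_\rho$.

Under $\mathbb G_1$, fix $S$ and the $l_r$, and let $u=\mathbf 1_S/\sqrt s$. Column $l_r$ of $\Xi_r$ supplies one value of $\xi$ for each observation, and the resulting triples $(\xi,X_1,Y)$ are independent with the law of Step 1. The output is therefore within $o(1)$ of a data set from the latent model with
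\[
X_{-1}=\theta\xi u+\text{independent standard normal noise}.
\]
Its covariance differs from the identity by $o(1)$ in norm, and only on a block of size $s+1$. So (C1) holds. Moreover,
\begin{align*}
\Cov(T,Z_1)&=\Cov(T,X_1)-\Cov(T,X_{-1})(I+\theta^2uu^\top)^{-1}\Cov(X_{-1},X_1)\\
&=\Big(\rho-\frac{a\kappa\theta^2}{1+\theta^2}\Big)w=0.
\end{align*}
This is a latent null model.

\emph{Step 5: conclusion.} By Lemma \ref{dense}, the test $\psi_n$ applied to the output rejects with probability at most $\alpha+o(1)$ under $\mathbb G_1$. Suppose that its power under $Q_\rho$ exceeds $\alpha$ by a positive constant along a subsequence. Then the composed procedure distinguishes $\mathbb G_0$ from $\mathbb G_1$ with advantage bounded away from zero.

The link enters only through the variables of Step 2, which are independent of the input. By averaging, we can fix them without reducing the advantage. Store the pairs $(X_1,Y)$ and the matrices $F_r$ and $(I-F_rF_r^\top)^{1/2}$ in the circuit, to polynomially many digits. What remains is sampling from explicit univariate densities and matrix multiplication. Circuits of polynomial size can do this to any polynomial number of digits. The computed entries are within total variation $o(1)$ of normal variables with unit variance, so with enough precision the digits read by $\psi_n$ change with probability $o(1)$. This contradicts (C4).

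The power under $Q_\rho$ is therefore at most $\alpha+o(1)$. Lemma \ref{dense} and (\ref{size}) complete the proof. \qed

\section*{References}
\small
\begin{description}\itemsep0pt
\item[] Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. B} 80.
\item[] Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}.
\item[] Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37.
\item[] Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. \emph{Ann. Statist.} 50.
\item[] Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}.
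\item[] Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.
\item[] Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B} 80.
\item[] Chen, K. and Zhang, Y. (2023). Semi-supervised linear regression: enhancing efficiency and robustness in high dimensions. arXiv:2311.17685.
\item[] Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
\item[] Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Stat.} 4.
\item[] Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item[] Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15.
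\item[] Jiang, T. (2006). How many entries of a typical orthogonal matrix can be approximated by independent normals? \emph{Ann. Probab.} 34.
\item[] Li, B. and Wang, S. (2007). On directional regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 102.
\item[] Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86.
\item[] Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Found. Comput. Math.} 19.
\item[] Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. \emph{Ann. Statist.} 43.
\item[] Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \emph{ICML}.
\item[] Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.} 11.
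\item[] Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Ann. Statist.} 43.
\item[] Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48.
\item[] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\item[] Wang, Y. and Shah, R. D. (2020). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. arXiv:2011.08661.
\item[] Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.
\item[] Ye, S., Rakshe, S. and Liang, Y. (2024). High-dimensional statistical inference and variable selection using sufficient dimension association. arXiv:2410.19031.
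\item[] Zhao, Z. and Xing, X. (2022). On the testing of multiple hypothesis in sliced inverse regression. arXiv:2210.05873.
\end{description}

\end{document}
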